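\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\bar A}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\extpt}{vert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\LS}{LS}

\title{Polynomial-size rational formulas for parametric linear programs\\ and barycentric coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear program with rational data whose right-hand side depends affinely on a point $x$ of a full-dimensional polytope $P$. Assume that $P$ is given by inequalities and that the feasible set is nonempty and bounded for every $x\in P$. We construct a single rational function of $x$ that is exactly feasible and $\epsilon$-optimal throughout $P$. It is computed on the interior of $P$ by an arithmetic circuit without comparisons, and it extends continuously to the boundary. The circuit is built in time polynomial in the input length and $\log(1/\epsilon)$, however many vertices $P$ has. In particular, two-stage robust linear programs with fixed, bounded recourse over such polytopes have worst-case optimal rational decision rules of polynomial size.

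We also study the cost of rational barycentric coordinates. Given both the $m$ inequalities and the $p$ vertices of an $n$-dimensional polytope, $O(nN\log^4N+n^2N)$ arithmetic operations suffice, where $N=m+p$. Given only the inequalities of a 0-1 polytope, a circuit for any one coordinate can be built in polynomial time. For general polytopes, no choice of rational coordinates has this last property unless $\mathrm{NP}=\mathrm{RP}$. If the Shub--Smale $\tau$-conjecture holds, every rational polytope with $m$ facets and $p$ vertices requires constant-free circuits of size $(m+p)^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

We study closed-form solutions of the parametric linear program
\[
(\mathrm{PL})\qquad \opt(x)=\min\{c^\intercal y\mid y\in Y(x)\},\qquad Y(x)=\{y\mid Bx+Dy\le h\},
\]
where $x$ ranges over a full-dimensional polytope $P=\{x\in\R^n\mid Ax\le b\}$ with $A\in\R^{m\times n}$ and $n\ge1$. We assume that $Y(x)$ is nonempty and bounded for all $x\in P$. We seek one rational function $y(x)$, cheap to evaluate, that lies in $Y(x)$ for all these $x$.

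Two special cases motivate the question. If $v_1,\dots,v_p$ are the vertices of $P$, the rational solutions of
\[
(\mathrm{BC})\qquad \sum_{j=1}^p\lambda_jv_j=x,\qquad \sum_{j=1}^p\lambda_j=1,\qquad\lambda\ge0
\]
are the rational barycentric coordinates of $P$. They were introduced for finite elements \cite{Wachspress,Warren}. Tawarmalani \cite{T} recently used them to connect disjunctive programming with the reformulation-linearization technique (RLT) and to obtain finite relaxation hierarchies. The second case is adjustable robust optimization \cite{BGGN}. There $P$ is an uncertainty set, $Y(x)$ is the recourse available after a given first-stage decision, and $y(x)$ is a decision rule. Polynomials are inadequate for both purposes, since $(\mathrm{BC})$ has a polynomial solution only when $P$ is a product of simplices \cite{WB}; see also \cite{AMP}.

Rational solutions always exist, but the known general constructions are expensive. Warren's coordinates \cite{Warren} have numerators of degree at most $m-n$. They are sums over a triangulation of the polar polytope, and they are normalized by its volume \cite{JSWD}, which is \#P-hard to compute \cite{DF}. Algorithm~1 of \cite{T} obtains coordinates by running the double description method symbolically, with a degree bound of order $3^{m-n}$. It visits the vertices of every intermediate polyhedron, and their number can be superpolynomial in $m+p$ for all orders of the constraints \cite{Bremner}. Maximum-entropy coordinates \cite{Sukumar} need no triangulation, but they are defined implicitly and are not rational in general.

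For $(\mathrm{PL})$, affine rules can be far from optimal \cite{BG}, and the piecewise affine optimal solution can have exponentially many pieces \cite{Murty}. Exact alternatives eliminate the recourse variables \cite{ZHS} or interpolate between solutions at all vertices of $P$. Both can have exponential size. Rational functions approximate piecewise affine ones very well \cite{Newman,Telgarsky}, but a uniform approximation need not be feasible near points where $Y(x)$ loses dimension.

In this paper we show that $(\mathrm{PL})$ with rational data has an exactly feasible, $\epsilon$-optimal rational solution of polynomial size (Theorem~\ref{thm:main}). To our knowledge no such bound was available, even for $(\mathrm{BC})$ with all vertices and inequalities listed. We then examine how the cost of $(\mathrm{BC})$ depends on the description of $P$; Table~\ref{tab} collects the results. Throughout, size counts arithmetic operations. It does not bound the degree, which may be exponential in Theorem~\ref{thm:main}.

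\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Input} & \textbf{Output} & \textbf{Cost} & \textbf{Result}\\\hline
inequalities and vertices & all coordinates & size $O(nN\log^4N+n^2N)$, $N=m+p$ & Theorem~\ref{thm:dd}\\
inequalities, 0-1 polytope & one coordinate & polynomial time & Theorem~\ref{thm:fd}\\
inequalities & one coordinate & not polynomial time unless $\mathrm{NP}=\mathrm{RP}$ & Theorem~\ref{thm:np}\\
vertices & all coordinates & size $(\#\text{facets})^{\Omega(1)}$ under the $\tau$-conjecture & Theorem~\ref{thm:tau}\\\hline
\end{tabular}
\caption{Circuits for rational barycentric coordinates. The last three rows concern rational data. The lower bounds apply to every choice of rational coordinates.}\label{tab}
\end{table}

\paragraph{Notation:} We write $[m]=\{1,\dots,m\}$ and $\one$ for the all-ones vector. Inequalities, quotients and powers of vectors are taken componentwise, and $\circ$ is the componentwise product. The norm is Euclidean and $\log$ is the natural logarithm. The vertex set, interior and relative interior of $P$ are $\extpt(P)$, $\inte(P)$ and $\ri(P)$. The slack vector is $s(x)=b-Ax$. We discard rows of the form $0\le0$, so that $s(x)>0$ on $\inte(P)$. Note that $s(x)\neq0$ on all of $P$.

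\section{A Roadmap}

\paragraph{The difficulty:} A step of an interior-point method is a rational map, so a fixed number of steps defines a rational function of $x$. However, the usual iteration bounds deteriorate without limit as $x$ approaches the boundary of $P$. The algorithms of Tardos \cite{Tardos} and of Vavasis and Ye \cite{VY} take a number of steps that is independent of the right-hand side, but they compare numbers and branch. Theorem~\ref{thm:tau} indicates that such branching cannot always be removed cheaply. We show that it can be when the inequalities of $P$ are part of the input.

\paragraph{Finding the scales:} It suffices to know the largest value of each slack over $Y(x)$ up to a factor $2^{\mathrm{poly}}$. Up to such a factor, that value is one of the slacks $s_i(x)$, and a monotone Boolean function determines which one (Lemma~\ref{lem:scale}). Lemma~\ref{lem:bottleneck} makes this selection by a rational function. It uses the gaps between consecutive sorted slacks, in the spirit of the layers of \cite{VY}. Across a large gap, a rational comparison is accurate. Across a small gap, a wrong answer does little harm.

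\paragraph{Using the vertices:} When the vertices are also listed, we repeatedly subtract from $x$ a nonnegative combination of them, found by approximately solving a packing problem. The remainder stays in the cone over $P$ and shrinks geometrically. One linear solve then removes it exactly (Section~\ref{sec:dd}).

\paragraph{Exponentially many vertices:} Section~\ref{sec:fd} applies Theorem~\ref{thm:main} to one facial disjunction at a time. A coordinate is then a short product of conditional weights.

\paragraph{Lower bounds:} Section~\ref{sec:lower} uses two forms of rigidity. A rational coordinate cannot vanish on an open set, so it reveals a vertex missing from a list. Its numerator vanishes on whole facet hyperplanes, so it has many linear factors.

\section{Preliminaries: Circuits and Centering}

\begin{definition}
A \emph{circuit} is a sequence of nodes. Each node is an input, the constant $1$, or the sum, difference, product or quotient of two earlier nodes. No divisor may be the zero function. The \emph{size} is the number of nodes, and the \emph{depth} is the length of a longest chain of operations. The circuit is \emph{valid} on a set $U$ if no divisor vanishes at a point of $U$.
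\end{definition}

Circuits are thus constant-free, and a rational constant with $\ell$ bits costs $O(\ell)$ nodes. We use the standard facts on polynomial-time linear programming and on encoding lengths of vertices \cite{Schrijver}.

For a matrix $M$ of full row rank and a vector $w>0$, put $W=\mathrm{diag}(w)$ and
\[
\LS_M(w,\beta)=W^2M^\intercal(MW^2M^\intercal)^{-1}\beta .
\]
This vector minimizes $\|\zeta/w\|$ subject to $M\zeta=\beta$. The matrix being inverted is positive definite. Gaussian elimination without pivoting therefore gives a circuit for $\LS_M$ that is valid whenever $w>0$.

\begin{lemma}\label{lem:ls}
Let $w^k>0$ tend to $\bar w$, with support $J$, and let $\beta^k\to\bar\beta$. Put $\zeta^k=\LS_M(w^k,\beta^k)$ and assume that $\zeta^k/w^k$ is bounded. Then $\zeta^k$ tends to the minimizer of $\|\zeta_J/\bar w_J\|$ among the solutions of $M\zeta=\bar\beta$ supported on $J$.
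\end{lemma}
\begin{proof}
The entries outside $J$ tend to zero. Given those entries, $\zeta^k_J$ minimizes $\|\zeta_J/w^k_J\|$ subject to $M_J\zeta_J=\beta^k-M_{J^c}\zeta^k_{J^c}$. This minimizer depends continuously on positive weights and on a right-hand side in the range of $M_J$.
\end{proof}

The next lemma is a fixed-step version of the classical Newton method for the analytic center; compare \cite{Renegar}. Let $X=\{z\in\R^\nu_+\mid Mz=\beta\}$ be bounded. The \emph{gap} of a positive point $z\in X$ is $\max_{z'\in X}\sum_j\log(z'_j/z_j)$. A \emph{centering step} is the map
\begin{equation}\label{eq:center}
z\ \longmapsto\ z+\frac1{2\nu}\bigl(z-\LS_M(z,Mz)\bigr).
\end{equation}

\begin{lemma}\label{lem:center}
A centering step stays in $X$ and multiplies each entry by a factor in $[\frac12,\frac32]$. If the initial gap is at most $\Gamma$, then after more than $16\nu\Gamma$ steps the iterate $z$ has gap at most $\frac14$ and satisfies $z\ge z'/(4\nu)$ for every $z'\in X$.
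\end{lemma}
\begin{proof}
The vector $\xi=\one-\LS_M(z,Mz)/z$ is the orthogonal projection of $\one$ onto $\{u\mid M(z\circ u)=0\}$. Hence $\sum_j\xi_j=\|\xi\|^2\le\nu$. The step multiplies $z_j$ by $1+\xi_j/(2\nu)$, which proves the first claim. We have $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, so the gap falls by at least $\|\xi\|^2/(4\nu)$. Some iterate therefore has $\|\xi\|\le\frac12$.

At that iterate, let $z'\in X$ be positive and put $\rho=z'/z$. The vector $\rho-\one$ is orthogonal to $\one-\xi$. Maximizing each term over $\rho_j$ gives
\[
\sum_j\log\rho_j=\sum_j\bigl[\log\rho_j-(1-\xi_j)(\rho_j-1)\bigr]\le\sum_j\bigl[-\log(1-\xi_j)-\xi_j\bigr]\le\|\xi\|^2\le\tfrac14 .
\]
So the gap is at most $\frac14$ from then on.

Let $z^c$ be the point of gap zero. There $\xi=0$, so $\sum_jz'_j/z^c_j=\nu$ for all $z'\in X$, and in particular $z^c\ge z'/\nu$. For the final iterate, $\rho=z/z^c$ satisfies $\sum_j(\rho_j-1-\log\rho_j)\le\frac14$. Each term is nonnegative, and so $\rho_j\ge e^{-5/4}>\frac14$.
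\end{proof}

\section{A rational solution of polynomial size}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the data of $(\mathrm{PL})$ be rational, let $P$ be full-dimensional, and assume that $Y(x)$ is nonempty and bounded for all $x\in P$. Let $\epsilon\in(0,1)$ be a power of two. In time polynomial in the encoding length and $\log(1/\epsilon)$, one can construct a circuit that is valid on $\inte(P)$ and whose output $y(x)$ extends continuously to $P$, with
\[
y(x)\in\ri Y(x)\quad\text{and}\quad c^\intercal y(x)\le\opt(x)+\epsilon\qquad\text{for all }x\in P .
\]
\end{theorem}

Nonemptiness of the sets $Y(x)$ is an assumption, and the construction does not test it.

We first pass to slack variables. Map the polytope $\{(x,y)\mid x\in P,\ y\in Y(x)\}$ to the vector of all its slacks, listing $s(x)$ first. Delete the slacks that vanish identically on this polytope; linear programming finds them. The image $Z\subseteq\R^N_+$ is the intersection of the orthant with an affine space, and $(x,y)$ is an affine function of $z\in Z$. For $x\in P$, the set $Y(x)$ corresponds to
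\[
Z(x)=\{z\in Z\mid z_{[m]}=s(x)\}=\{z\ge0\mid Mz=\beta(x)\},
\]
where $M$ has full row rank and $\beta$ is affine. Fix $C_0\geq 1$, of polynomial encoding length, such that the nonzero entries of all vertices of $Z$ lie in $[1/C_0,C_0]$.

For $j\in[N]$ and $I\subseteq[m]$, set $\chi_j(I)=1$ if some $z\in Z$ has $z_j>0$ and $z_i=0$ for all $i\in[m]\setminus I$. Otherwise set $\chi_j(I)=0$. This function is monotone in $I$, with $\chi_j(\emptyset)=0$ and $\chi_j([m])=1$. For any Boolean function $\chi$ with these three properties, define its \emph{bottleneck function} on $\R^m_+$ by
\[
\kappa_\chi(s)=\max_{I:\,\chi(I)=1}\ \min_{i\in I}s_i .
\]

\begin{lemma}\label{lem:scale}
For $x\in P$, $j\in[N]$ and $\kappa=\kappa_{\chi_j}(s(x))$,
\[
\frac{\kappa}{2C_0^2}\ \le\ \max_{z\in Z(x)}z_j\ \le\ (N+1)C_0^2\,\kappa .
\]
\end{lemma}
\begin{proof}
Let $z\in Z(x)$ have $z_j>0$, and write $z$ as a convex combination of at most $N+1$ vertices of $Z$. Some vertex $v$ with $v_j>0$ has weight $\theta\ge z_j/((N+1)C_0)$. The set $I=\{i\in[m]\mid v_i>0\}$ has $\chi_j(I)=1$, and $s_i(x)\ge\theta/C_0$ for $i\in I$. This gives the upper bound.

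For the lower bound, let $I$ attain $\kappa$. Some vertex $v$ of $Z$ has $v_j>0$ and vanishes on $[m]\setminus I$. Let $x_v$ be the point of $P$ below $v$, and put $\theta=\kappa/(2C_0)\le\frac12$. Then $s(x)-\theta s(x_v)\ge0$, so $x'=(x-\theta x_v)/(1-\theta)$ belongs to $P$. By assumption there is a point $z'\in Z(x')$. The point $\theta v+(1-\theta)z'$ lies in $Z(x)$, and its $j$th entry is at least $\theta/C_0$.
\end{proof}

The lower bound is where the inequalities of $P$ are used: they certify that the remainder $x'$ is again a feasible parameter.

We next estimate $\kappa_\chi$ by a rational function. For a monotone Boolean circuit, one could replace its gates by sums and harmonic means. The circuits supplied by linear programming contain negations, so a different construction is needed.

\begin{lemma}\label{lem:bottleneck}
Let $\chi$ be monotone and nonconstant, and let it be computed by a Boolean circuit with $g$ gates of types AND and NOT. One can construct in polynomial time a circuit of size $O(m(m+g))$, valid for $s>0$, whose output $w(s)$ satisfies
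\[
|\log w(s)-\log\kappa_\chi(s)|=O(m^2(m+g))\qquad\text{for all }s>0 .
\]
Moreover, $w$ extends continuously to $\R^m_+\setminus\{0\}$.
\end{lemma}
\begin{proof}
Replace AND by multiplication and NOT by $t\mapsto1-t$. This gives a circuit $\tilde\chi:[0,1]^m\to[0,1]$ that agrees with $\chi$ on indicator vectors and is $2^g$-Lipschitz in the maximum norm. Let $e_k$ be the elementary symmetric polynomials of $s$, which together cost $O(m^2)$ nodes. Put $\sigma_k=e_k/e_{k-1}$ for $k\in[m]$. For $k\in[m-1]$ define
\[
u^k=\left(\frac{s_i^2}{s_i^2+\sigma_k\sigma_{k+1}}\right)_{i\in[m]},\qquad
\varphi_k=\tilde\chi(u^k)+\frac{\sigma_{k+1}}{\sigma_k},\qquad
\theta_k=\frac{\sigma_k}{\sigma_1\varphi_1\cdots\varphi_{k-1}} .
\]
The output is
\begin{equation}\label{eq:w}
w(s)=\sigma_1\prod_{k=1}^{m-1}\frac{\varphi_k}{\varphi_k+\theta_k}.
\end{equation}
All divisors are positive for $s>0$, and the size is as stated.

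\emph{Accuracy.} For the analysis only, sort the entries as $s_{(1)}\ge\dots\ge s_{(m)}$. Let $I_k$ index the first $k$ of them, put $\gamma_k=s_{(k+1)}/s_{(k)}\le1$, and let $k^*$ be the least $k$ with $\chi(I_k)=1$. By monotonicity,
\[
\kappa_\chi(s)=s_{(k^*)}=s_{(1)}\prod_{k<k^*}\gamma_k .
\]
Since $e_k$ lies between $s_{(1)}\cdots s_{(k)}$ and $2^m$ times this product, $\sigma_k/s_{(k)}\in[2^{-m},2^m]$. It follows that $1-u^k_i\le4^m\gamma_k$ for $i\in I_k$ and $u^k_i\le4^m\gamma_k$ for $i\notin I_k$. Thus
\begin{equation}\label{eq:bits}
|\tilde\chi(u^k)-\chi(I_k)|\le2^g4^m\gamma_k,\qquad 4^{-m}\gamma_k\le\sigma_{k+1}/\sigma_k\le4^m\gamma_k .
\end{equation}
For $k<k^*$, this shows that $\varphi_k$ is within a factor $2^{O(m+g)}$ of $\gamma_k$. For $k\ge k^*$ it shows that
\[
2^{-g-4m-1}\le\max\{1-2^g4^m\gamma_k,\ 4^{-m}\gamma_k\}\le\varphi_k\le1+4^m .
\]
Write $\approx$ for equality within a factor $2^{O(m(m+g))}$. Multiplying these estimates gives
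\begin{equation}\label{eq:theta}
\theta_k\approx1\quad(k\le k^*),\qquad\theta_k\approx s_{(k)}/s_{(k^*)}\le1\quad(k>k^*).
\end{equation}
The $k$th factor of the product in \eqref{eq:w} is therefore $\approx\gamma_k$ for $k<k^*$, and $\approx1$ for $k\geq k^*$. This proves the stated accuracy.

\emph{Continuity.} Let $s>0$ tend to $\bar s\ne0$, whose support $I$ has $k_0<m$ elements. If $\chi(I)=0$, then $\kappa_\chi(s)\to0$ and hence $w(s)\to0$.

If $\chi(I)=1$, then eventually $I_{k_0}=I$ and $k^*\le k_0$. The numbers $\sigma_1,\dots,\sigma_{k_0}$ have positive limits that depend only on $\bar s$. The same then holds for $\varphi_k$ with $k<k_0$ and for $\theta_k$ with $k\le k_0$. Since $\gamma_{k_0}\to0$, \eqref{eq:bits} gives $\varphi_{k_0}\to1$. For $k>k_0$, the number $\varphi_k$ stays away from zero while $\theta_k\to0$ by \eqref{eq:theta}, so the $k$th factor tends to $1$. Thus $w$ has a limit at $\bar s$. Finally, a function that has a limit at every point of a set, along a dense subset, extends continuously to that set.
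\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value $\chi_j(I)$ is found by solving a linear program. The standard simulation of polynomial-time algorithms by Boolean circuits therefore produces a circuit for $\chi_j$ in polynomial time. Apply Lemma~\ref{lem:bottleneck} to each $\chi_j$ at $s(x)$, obtaining a vector $w=w(x)\in\R^N$.

Fix $x\in\inte(P)$. Let $z^*$ be the average of $N$ points of $Z(x)$, the $j$th of which maximizes $z_j$. By Lemmas~\ref{lem:scale} and~\ref{lem:bottleneck}, we can compute an integer $C$, of polynomial encoding length and independent of $x$, such that
\begin{equation}\label{eq:C}
z^*\ge w/C\qquad\text{and}\qquad z\le Cw\quad\text{for all }z\in Z(x).
\end{equation}
On $Z$, the cost equals $a^\intercal z$ plus a constant for some vector $a$. Enlarge $C$ so that $C-1$ bounds the range of the cost on $Z$. Put $\Gamma=(N+1)\log(12N^2C^4)$. To \emph{center} will mean to take a fixed number of steps \eqref{eq:center}, polynomially bounded and larger than $16(N+1)\Gamma$.

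\emph{Phase 1: feasibility.} For $0\le t\le2NC$, let $Z_t=\{z\ge0\mid M(z-tw)=\beta(x)\}$. If $z\in Z_t$, then $z+t(Cz^*-w)$ is at least $z$ and belongs to $(1+tC)Z(x)$. By \eqref{eq:C}, $z\le3NC^3w$. Consequently, every point with
\begin{equation}\label{eq:inv}
z\in Z_t,\qquad z\ge w/(4NC)
\end{equation}
has gap at most $\Gamma$ in $Z_t$.

Start with $t=2NC$ and $z=\LS_M(w,\beta(x))+tw$. Comparison with $z^*$ gives $|\LS_M(w,\beta(x))|\le NCw$, so \eqref{eq:inv} holds. In each round, center $z$ and then update
\[
z\leftarrow z-\frac{t}{8N}\,w,\qquad t\leftarrow\Bigl(1-\frac1{8N}\Bigr)t .
\]
Since $z^*+tw\in Z_t$, Lemma~\ref{lem:center} gives $z\ge(z^*+tw)/(4N)$ after centering. The update therefore preserves \eqref{eq:inv}. After $\lceil8N\log(16N^2C^2)\rceil$ rounds we have $t\le1/(8NC)$. Replace $z$ by $z-tw$. Then $z\in Z(x)$ and $z\ge w/(8NC)$.

\emph{Phase 2: optimality.} We use Renegar's method of centers \cite{Renegar}. Append an entry $z_0=1$. The pair $(z,z_0)$ lies in
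\[
X_\delta=\{(z',z_0')\ge0\mid Mz'=\beta(x),\ a^\intercal z'+z_0'=\delta\},\qquad\text{where }\delta=a^\intercal z+z_0 .
\]
The largest value of $z_0'$ on this set is $\Delta=\delta-\min_{z'\in Z(x)}a^\intercal z'$, and $\Delta$ bounds the suboptimality of $z$. Initially $\Delta\le C$, and the gap is at most $\Gamma$.

In each round, center $(z,z_0)$ in $X_\delta$ and then halve $z_0$, lowering $\delta$ accordingly. Centering gives $z_0\ge\Delta/(4N+4)$, so the round multiplies $\Delta$ by at most $1-1/(8N+8)$. Lowering $\delta$ does not increase the maximum of $\sum_{j=0}^N\log z'_j$ over $X_\delta$. The new gap is thus at most $\frac14+\log2\le\Gamma$. After $\lceil(8N+8)\log(C/\epsilon)\rceil$ rounds, $\Delta\le\epsilon$. The output $y(x)$ is read off affinely from $z$.

The sequence of operations has polynomial length and does not depend on $x$. All weights passed to $\LS$ are positive, so the circuit is valid on $\inte(P)$.

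\emph{The boundary.} Let $x\in\inte(P)$ tend to $\bar x\in P$. By Lemma~\ref{lem:bottleneck}, $w(x)$ has a limit. By Lemma~\ref{lem:scale}, the support $J$ of this limit indexes exactly the entries that do not vanish identically on $Z(\bar x)$. Every iterate $z$ lies between two positive multiples of $w$, and $z_0$ lies between two positive constants, all independent of $x$. Every output of $\LS$ is bounded in absolute value by a constant multiple of its weight vector.

By Lemma~\ref{lem:ls} and induction, each iterate $z$ converges to a limit that depends only on $\bar x$ and has support $J$. The final limit therefore lies in $\ri Z(\bar x)$. The cost estimate passes to the limit because $\opt$ is a polyhedral convex function on $P$, and hence continuous.
\end{proof}

For the worst-case objective of robust optimization, no error is necessary.

\begin{corollary}\label{cor:aro}
Under the assumptions of Theorem~\ref{thm:main}, let $\delta^*=\max_{x\in P}\opt(x)$. There is a circuit of size polynomial in the encoding length, valid on $\inte(P)$, whose output extends continuously to $P$ and satisfies $y(x)\in Y(x)$ and $c^\intercal y(x)\le\delta^*$ for all $x\in P$. Given $\delta^*$, it can be constructed in polynomial time.
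\end{corollary}
\begin{proof}
The convex function $\opt$ attains its maximum at a vertex of $P$, so $\delta^*$ has polynomial encoding length. Add $c^\intercal y\le\delta^*$ to the description of $Y(x)$ and apply Theorem~\ref{thm:main} with $\epsilon=\frac12$.
\end{proof}

\section{Double description and nearly linear size}\label{sec:dd}

Theorem~\ref{thm:main} applies to $(\mathrm{BC})$ once the vertices are listed. For this case we give a much smaller circuit, whose size does not depend on the numerical data.

As in \cite{T}, we work with cones. A \emph{double description} of a pointed, full-dimensional cone $K\subseteq\R^d$ is a pair $\A\in\R^{m\times d}$, $R\in\R^{d\times p}$ with
\[
K=\{x\mid\A x\ge0\}=\{R\mu\mid\mu\ge0\}.
\]
Rows of $\A$ and columns of $R$ must be nonzero, but they may be redundant. For a polytope, take $d=n+1$, $\A=(b,-A)$ and the columns $(1;v_j)$, and evaluate at $(1;x)$. The slack matrix $S=\A R$ is nonnegative and has no zero row or column.

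In this section $N=m+p$, $L=\lceil\log_2N\rceil$ and $q=768L$. For a positive vector $r\in\R^m$, define $\omega_j(r)=\bigl(\sum_iS_{ij}/r_i\bigr)^{-1}$. Then
\begin{equation}\label{eq:omega}
S\,\omega(r)\le Nr,\qquad\text{and}\qquad u\le N\omega(r)\ \text{ whenever }u\ge0,\ Su\le r .
\end{equation}
The first inequality follows by summing $S_{ij}\omega_j(r)\le r_i$ over $j$. The second follows by summing $u_jS_{ij}/r_i\le1$ over $i$.

\begin{algorithm}[ht]
\caption{Barycentric coordinates from a double description}\label{alg}
\begin{algorithmic}[1]
\State $s\gets\A x$;\quad $w\gets\omega(s)$;\quad $\mu\gets w/(2N)$
\For{$384L$ rounds}
\State $r\gets s-S\mu$;\quad $u\gets\omega(r)/N$
\For{$36qL$ steps}
\State $z\gets(Su)/r$;\quad $\rho\gets w\circ S^\intercal(z^q/s)$
\State $u\gets u\circ\bigl(\one+\frac1{2q}\,(\one-\rho)/(\one+\rho)\bigr)$
\EndFor
\State $\mu\gets\mu+u/4$
\EndFor
\State \Return $\mu+\LS_R(w,\,x-R\mu)$
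\end{algorithmic}
\end{algorithm}

The inner loop of Algorithm~\ref{alg} is a rational variant of the parallel methods for packing problems in \cite{LN,AK}. Its analysis combines a descent estimate with a logarithmic potential, an idea due to Allen-Zhu and Orecchia \cite{AO}.

\begin{lemma}\label{lem:pack}
Suppose a round starts with $2^{-q/2}s\le r\le s$ and $r=S\bar u$ for some $\bar u\ge0$. Then every iterate of that round satisfies $u>0$ and $Su\le2r$. The last iterate also satisfies
\[
\sum_i(Su)_i/s_i\ \ge\ \tfrac1{24}\sum_ir_i/s_i .
\]
\end{lemma}
\begin{proof}
Put $\eta=1/(2q)$. Each step multiplies $u_j$ by a factor in $[1-\eta,1+\eta]$, so $u$ stays positive. Let $\pi$ be the probability vector proportional to $r/s$; then $\pi_i\ge2^{-q/2}/N$. With $z=(Su)/r$, define
\[
a_j=\sum_i\pi_i\frac{S_{ij}}{r_i},\quad g_j=\sum_i\pi_iz_i^q\frac{S_{ij}}{r_i},\quad
G=\sum_i\pi_iz_i=a^\intercal u,\quad E=\sum_i\pi_iz_i^{q+1}=g^\intercal u .
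\]
Then $\rho=g/a$. We must show that $z\le2\cdot\one$ throughout and that $G\ge\frac1{24}$ at the end. Let $\Phi=E/(q+1)-G$.

\emph{Descent.} A step multiplies $u_j$ by $1+\eta\phi_j$, where $\phi_j=(a_j-g_j)/(a_j+g_j)$. It multiplies $z_i$ by $1+\eta\vartheta_i$, where $\vartheta_i$ is the average of the $\phi_j$ with weights proportional to $S_{ij}u_j$. Since $(1+\eta)^{q-1}<2$, Taylor's formula gives
\[
\frac{(1+\eta\vartheta)^{q+1}-1}{q+1}\le\eta\vartheta+\frac\eta2\vartheta^2\qquad(|\vartheta|\le1).
\]
By Jensen's inequality, $\sum_i\pi_iz_i^{q+1}\vartheta_i^2\le\sum_ju_jg_j\phi_j^2$. Thus $\Phi$ changes by at most
\begin{equation}\label{eq:descent}
\eta\sum_ju_j(g_j-a_j)\phi_j+\frac\eta2\sum_ju_jg_j\phi_j^2
\ \le\ -\frac\eta2\sum_ju_j(a_j+g_j)\phi_j^2\ \le\ -\frac\eta2\,\frac{(E-G)^2}{E+G},
\end{equation}
where the last step is the Cauchy--Schwarz inequality.

Initially $z\le\one$ by \eqref{eq:omega}, so $\Phi\le0$ at all times. Together with $G\le E^{1/(q+1)}$, this gives $E\le(q+1)^2$. Hence
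\[
z_i^{q+1}\le(q+1)^2N2^{q/2}\le2^q,
\]
and $Su\le2r$ follows.

\emph{Progress.} Suppose that $\Phi>-\frac1{24}$ at the end, and therefore throughout. Call a step \emph{heavy} if it starts with $E>\frac14$. A heavy step has $G<E/3$, since otherwise $\Phi\le E/6-E/3<-\frac1{24}$. By \eqref{eq:descent}, it lowers $\Phi$ by at least $\eta E/6>\eta/24$. So there are at most $1/\eta$ heavy steps.

The numbers $\bar u_ja_j$ sum to one, because $S\bar u=r$. Consider
\[
\Psi=\sum_j\bar u_ja_j\log\bigl(u_j/\omega_j(r)\bigr).
\]
It starts at $-\log N$, and by \eqref{eq:omega} it never exceeds $\log(2N)$. The function
\[
\psi(t)=\log\bigl(1+\eta+(1-\eta)t\bigr)-\log(1+t)
\]
is convex and decreasing for $t\ge0$. A step changes $\Psi$ by
\[
\sum_j\bar u_ja_j\,\psi(\rho_j)\ \ge\ \psi(\bar u^\intercal g)=\psi\Bigl(\sum_i\pi_iz_i^q\Bigr)\ \ge\ \psi\bigl(E^{q/(q+1)}\bigr).
\]
This is at least $\log(1-\eta)\ge-2\eta$ in a heavy step, and at least $\psi(\frac12)\ge\eta/4$ in every other step. There are $18L/\eta$ steps. So $\Psi$ rises by at least $(18L-1)/4-2$, which exceeds $\log(2N^2)$. This is a contradiction. Hence $G\ge-\Phi\ge\frac1{24}$ at the end.
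\end{proof}

\begin{theorem}\label{thm:dd}
For every double description $(\A,R)$ of a pointed, full-dimensional cone $K$, Algorithm~\ref{alg} is valid on $\inte(K)$. Its output $\mu(x)$ has the following properties.
\begin{enumerate}
\item[(i)] For $x\in\inte(K)$ we have $R\mu(x)=x$ and $\mu(x)>0$. Moreover, $\mu(x)\ge\mu'/(4N^2)$ for every $\mu'\ge0$ with $R\mu'=x$.
\item[(ii)] It extends continuously to $K$.
\item[(iii)] It is computed from the inputs $(\A,R,x)$ by a circuit of size $O(dN\log^4N+d^2N)$ that depends only on $(d,m,p)$. With $O(d^4)$ more nodes, the depth is $O(\log^4N)$. In particular, its degree is $2^{O(\log^4N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:omega}, the first residual $r=s-S\mu$ lies between $s/2$ and $s$.Suppose that round $k\le384L=q/2$ starts with $2^{-k}s\le r\le s$. Since $r=\A(x-R\mu)\ge0$, the remainder $x-R\mu$ lies in $K$. It is therefore a nonnegative combination of the columns of $R$, and Lemma~\ref{lem:pack} applies. The new residual $r-Su/4$ lies between $r/2$ and $r$. The sum $\sum_ir_i/s_i$ is multiplied by at most $1-\frac1{96}$. In particular, all divisors are positive.

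After the last round, $0<r\le Ne^{-4L}s$. Write $x-R\mu=R\bar u$ with $\bar u\ge0$. By \eqref{eq:omega}, $\bar u\le N^2e^{-4L}w$. The correction $\zeta=\LS_R(w,x-R\mu)$ thus satisfies
\begin{equation}\label{eq:corr}
\|\zeta/w\|\le\|\bar u/w\|\le N^{5/2}e^{-4L}\le1/(4N).
\end{equation}
Before the correction, $\mu\ge w/(2N)$. So the output represents $x$ exactly and is at least $w/(4N)$. Finally, $\mu'\le Nw$ by \eqref{eq:omega}.

(ii) Let $x\in\inte(K)$ tend to $\bar x\in\ri(F)$ for a face $F$. If $\bar x=0$, then $0\le\mu(x)\le Nw\to0$. Otherwise, let $I$ index the inequalities that are strict at $\bar x$, and let $J$ index the columns of $R$ that lie in $F$. These form a double description of $F$ in its linear span. We compare with the run of the algorithm on this description at $\bar x$, keeping the same $N$. Part (i) applies to that run, since its proof only used $N\ge\max\{m,p,2\}$.

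For $j\notin J$ there is an $i\notin I$ with $S_{ij}>0$. Since $s_i\to0$, the number $w_j$ and all iterates $u_j$ and $\mu_j$ tend to zero. For $j\in J$ we have $S_{ij}=0$ whenever $i\notin I$, so $w_j$, $\omega_j(r)$ and $\rho_j$ involve only rows in $I$. By induction, all quantities indexed by $I$ or $J$ converge to their counterparts in the run on $F$. The correction converges by \eqref{eq:corr} and Lemma~\ref{lem:ls}.

(iii) There are $O(L^3)$ steps. Multiplication by $S=\A R$ or by its transpose costs $O(dN)$ nodes in factored form, and the powers $z^q$ cost $O(N\log q)$. Each step has depth $O(L)$. The correction costs $O(d^2N)$ nodes, because $d\le p$. Csanky's algorithm \cite{Csanky} inverts a $d\times d$ matrix in size $O(d^4)$ and depth $O(\log^2d)$, dividing only by integers and by the determinant. This gives the shallow circuit. The degree at most doubles with each level of a circuit.
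\end{proof}

The algorithm uses no triangulation and no face lattice. Its output does not depend on the order or the scaling of the inequalities.

\begin{example}
Fix $k\ge2$. Following \cite{ABS}, take the product of $k$ cyclic polytopes, each of dimension $2k$ with $t$ vertices. It has $t^k$ vertices, $\Theta(t^k)$ facets and $\Omega(t^{k^2})$ faces. Every face of the polar contains a cell of the same dimension from any triangulation of the polar, and in fixed dimension a simplex has boundedly many faces. So every such triangulation has $\Omega(N^k)$ simplices. Algorithm~\ref{alg} uses $O(N\log^4N)$ operations, without being told that the polytope is a product.
\end{example}

\section{Facial Disjunctions}\label{sec:fd}

The cube has $2^n$ vertices, yet each RLT product factor $\prod_{i\in I}x_i\prod_{i\notin I}(1-x_i)$ is a barycentric coordinate with a circuit of size $O(n)$. We now obtain small circuits for all 0-1 polytopes given by inequalities. The natural setting is that of facial disjunctions \cite{Balas} whose faces share no vertices, the hypothesis used in \cite{T}.

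\begin{definition}
For $t\in[T]$, let $F_{t1},\dots,F_{tj_t}$ be faces of $P$, each specified by a set of tight inequalities. They form a \emph{separating system} if the following two conditions hold. For each $t$, every vertex of $P$ lies in exactly one $F_{tj}$. No two vertices lie in the same face for all $t$.
\end{definition}

If all vertices of $P$ are 0-1 vectors, add the bounds $0\le x_t\le1$ to its description. The faces $x_t=0$ and $x_t=1$, for $t\in[n]$, then form a separating system.

\begin{theorem}\label{thm:fd}
Let a polytope $P$, not necessarily full-dimensional, be given by rational inequalities together with a separating system. Then $P$ has rational barycentric coordinates that are positive on $\ri(P)$ and continuous on $P$, with the following property. Given any vertex $v$, a circuit for $\lambda_v$, valid on $\ri(P)$, can be constructed in polynomial time.
\end{theorem}
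\begin{proof}
Form a tree of faces with root $P$. The children of a face $F$ at depth $t-1$ are the nonempty faces $F^j=F\cap F_{tj}$. They partition $\extpt(F)$, and the leaves at depth $T$ are the vertices of $P$, each occurring once.

For a face $F$ of positive dimension and $x\in F$, consider the disjunctive formulation
\begin{equation}\label{eq:split}
x=\sum_jy^j,\qquad\sum_j\gamma_j=1,\qquad\gamma_j\ge0,\qquad y^j\in\gamma_jF^j .
\end{equation}
This is a linear system of polynomial length, with a nonempty and bounded solution set. Apply Theorem~\ref{thm:main} in rational coordinates on the affine hull of $F$, with $c=0$ and $\epsilon=\frac12$. Make all choices deterministically from the path to $F$. This gives continuous rational functions $\gamma_j(x)$ and $y^j(x)$.

A point $x\in\ri(F)$ is a strictly positive convex combination of all vertices of $F$. So \eqref{eq:split} has a solution with $\gamma_j>0$ and $y^j/\gamma_j\in\ri(F^j)$ for all $j$. An inequality that is strict at one solution is strict on the relative interior of the solution set. The solution supplied by Theorem~\ref{thm:main} therefore has the same property.

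Put $\lambda^F_v=1$ if $F=\{v\}$. Otherwise, put
\[
\lambda_v^F(x)=\gamma_j(x)\,\lambda_v^{F^j}\bigl(y^j(x)/\gamma_j(x)\bigr),\qquad\text{where }v\in F^j .
\]
By induction and \eqref{eq:split}, these are positive barycentric coordinates on $\ri(F)$. They extend continuously to $F$, with value zero where $\gamma_j=0$, because $0\le\lambda_v^{F^j}\le1$. The circuit for $\lambda_v^P$ composes the at most $T$ circuits on the path to $v$.
\end{proof}

\begin{remark}
For an arbitrary rational polytope, one may take the facets of $F$ as its children. The same argument assigns to every complete flag of faces a rational weight with a circuit of polynomial size. Summing over the flags that end at $v$ gives barycentric coordinates. That sum can be exponentially long, and Theorem~\ref{thm:np} below shows that no efficient substitute exists unless $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\section{Lower bounds for every choice of coordinates}\label{sec:lower}

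In this section $P$ is full-dimensional. We ask only that the rational functions $\lambda_v$, for $v\in\extpt(P)$, satisfy $(\mathrm{BC})$ on a dense subset of $P$. For every affine function $\ell$ we then have
\begin{equation}\label{eq:prec}
\ell(x)=\sum_v\ell(v)\lambda_v(x).
\end{equation}
Choose $\ell$ nonnegative on $P$ and zero only at the vertex $v$. Then \eqref{eq:prec} shows that, as $x\to v$ within the dense subset, $\lambda_v\to1$ and all other coordinates tend to zero. In particular, the $\lambda_v$ are nonzero and pairwise distinct.

\paragraph{Without the vertices:} We use a theorem of Khachiyan, Boros, Borys, Elbassioni and Gurvich \cite{KBBEG}. Given a possibly unbounded polyhedron by rational inequalities, and a list of some of its vertices, it is NP-complete to decide whether it has another vertex.

\begin{theorem}\label{thm:np}
Attach rational barycentric coordinates, in any way, to each rational inequality description $(A,b)$ of a full-dimensional polytope. If a polynomial-time algorithm maps $(A,b)$ and a vertex $v$ to a circuit for $\lambda_v$, then $\mathrm{NP}=\mathrm{RP}$.
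\end{theorem}
\begin{proof}
Let $Q=\{y\mid Dy\le h\}$ be an instance of the problem of \cite{KBBEG}. We may assume that $Q$ is pointed and has more than one point. Passing to its affine hull, we may assume that it is full-dimensional. The cone
\[
\{(y_0;y)\mid y_0\ge0,\ Dy\le y_0h\}
\]
is pointed, so the sum of all its slacks is positive away from the origin. Setting this sum to one gives a polytope $P$, which we express in rational coordinates on that hyperplane. The affine function $\ell=y_0$ is nonnegative on $P$. The vertices of $Q$ correspond to those vertices of $P$ where $\ell>0$.

Let $U\subseteq\extpt(P)$ correspond to the given list. By \eqref{eq:prec},
\[
\ell(x)-\sum_{v\in U}\ell(v)\lambda_v(x)=\sum_{v\notin U}\ell(v)\lambda_v(x).
\]
The terms on the right are nonnegative on a dense subset of $P$, and no $\lambda_v$ is the zero function. So the right side is identically zero exactly when the list is complete. The assumed algorithm yields a circuit for the left side in polynomial time. Representing each node by a numerator and a denominator removes the divisions. Testing whether a division-free circuit computes a nonzero polynomial is in RP \cite{IM}.
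\end{proof}

\paragraph{Without the inequalities:} For $G\in\Z[t]$, let $\tau(G)$ be the least number of additions, subtractions and multiplications that produce $G$ from $1$ and $t$. The $\tau$-conjecture of Shub and Smale \cite{SS} asserts that a nonzero $G$ has at most $(1+\tau(G))^{c_0}$ integer roots, for an absolute constant $c_0$.

\begin{theorem}\label{thm:tau}
Let $P$ be a full-dimensional rational polytope with $m$ facets and $p$ vertices. Suppose that a circuit of size $\sigma$, with inputs $x_1,\dots,x_n$, computes all members of a system of rational barycentric coordinates for $P$. Then $\sigma\ge p$, and some nonzero $G\in\Z[t]$ with $\tau(G)=O(\sigma^2)$ has at least $m$ integer roots. Consequently, the $\tau$-conjecture implies $\sigma=\Omega((m+p)^{c_1})$ for an absolute constant $c_1>0$.
\end{theorem}
\begin{proof}
The $p$ outputs are distinct functions, so $\sigma\ge p$.

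Introduce a variable $x_0$. Represent the input $x_i$ by the pair $(x_i,x_0)$ and the constant by $(1,1)$. Carry out the circuit on these numerator--denominator pairs without cancelling. Each node becomes a pair of integer forms of the same degree, which is at most $2^\sigma$. Let $f_v$ be the numerator of $\lambda_v$ and put $f=\prod_vf_v$. Then $f$ is a nonzero form of degree $\Delta\le\sigma2^\sigma$, computed by $O(\sigma)$ ring operations.

For a facet $F$, let $\ell_F$ be its primitive integer linear form in $(x_0;x)$, signed to be nonnegative on $P$. Choose a vertex $v\notin F$. By \eqref{eq:prec},
\[
0\le\lambda_v(x)\le\ell_F(1;x)/\ell_F(1;v)
\]
on a dense subset of $P$. So $f_v$ vanishes on $F$, and hence on the hyperplane $\ell_F=0$. By Gauss's lemma, $\ell_F$ divides $f$ in $\Z[x_0,\dots,x_n]$. In particular, $m\le\Delta$.

Now consider the polynomial
\[
f(\xi)\prod_{\{F,F'\}}\bigl(\ell_F(\eta)\ell_{F'}(\xi)-\ell_{F'}(\eta)\ell_F(\xi)\bigr),
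\]
where the product runs over pairs of distinct facets. It is nonzero and has degree at most $\Delta^2$. It is therefore nonzero at some $\xi,\eta\in\{0,\dots,\Delta^2\}^{n+1}$. Each entry of these vectors costs $O(\sigma)$ operations, and $n\le\sigma$. Define
\[
G(t)=f\bigl(t\xi-f(\xi)\eta\bigr).
\]
Its leading coefficient is $f(\xi)\ne0$, and $\tau(G)=O(\sigma^2)$. It vanishes at the $m$ distinct numbers $f(\xi)\ell_F(\eta)/\ell_F(\xi)$. These are integers, because $\ell_F(\xi)$ divides $f(\xi)$.
\end{proof}

\begin{example}
The cross-polytope has $2n$ vertices and $2^n$ facets. With comparisons, the functions
\[
\max\{\pm x_i,0\}+\frac{1-\sum_k|x_k|}{2n}
\]
are barycentric coordinates computable in $O(n)$ steps. Under the $\tau$-conjecture, rational coordinates need size $2^{\Omega(n)}$. The same conjecture thus rules out a version of Theorem~\ref{thm:main} in which $P$ is given only as the set of $x$ with $Y(x)\ne\emptyset$.
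\end{example}

\section{Conclusions}

A rational parametric linear program with nonempty, bounded feasible sets over a polytope given by inequalities has a rational solution of polynomial size that is exactly feasible and nearly optimal. For barycentric coordinates, a double description gives nearly linear size, apart from one linear solve. Under the stated complexity assumptions, neither half of that description suffices in general. Under the $\tau$-conjecture, Theorems~\ref{thm:dd} and~\ref{thm:tau} determine the least circuit size for every rational polytope, up to a polynomial and the cost of writing down its data.

These results have limits. The constants are large, and we do not claim that our formulas are faster than solving a linear program for each $x$. They do not find an optimal first-stage decision. They also do not replace the coordinates of \cite{T} inside the hierarchies of that paper, which use affine relations between levels and explicit products of constraints. It remains open whether barycentric coordinates can have size and degree simultaneously polynomial in $m+p$. Warren's construction achieves the degree, while Theorem~\ref{thm:dd} achieves the size with quasi-polynomial degree.

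\end{document}
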